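\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{A Sharp Sampling Threshold for the Intersample Information Loss
in Continuous-time System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the asymptotic Cram\'er-Rao lower bound for the
continuous-time output error model can be lowered by measuring the output between the
usual sampling instants, with the same input, noise variance and number of samples.
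The system is stable and strictly proper, the input is white noise passed through a
zero-order hold, and the sampling period $T$ satisfies $T|s_l|\le1$ for every pole $s_l$.
Let $\kappa$ be the largest factor by which uniformly random sampling offsets reduce the
bound on a linear combination of the parameters. It is shown that $\log(2+\kappa)$ lies
within absolute constant factors of $1+(\beta-r)_+^{3/2}\beta^{-1/2}$. Here $r$ is the
relative degree of the model, and $\beta$ is an explicit function of the poles that is
close to $2\sigma/\pi$ under fast sampling, where $\sigma=T|\sum_ls_l|$. For $r=1$ and
$\sigma\ge1$, the exact order of $\kappa$ is $e^{4\sigma}\sigma^{-2}(1+\log\sigma)^{-3}$.
Hence, the loss can be exponential in the model order at any fixed oversampling ratio.
The required sampling rate is governed by the sum of the poles divided by the relative degree.
\end{abstract}

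\section{Introduction}

A continuous-time (CT) model describes a system at all times, but it is fitted to
sampled data. In the standard experiment, the input is generated by a zero-order hold
(ZOH) and the output is recorded at the instants when the hold is updated. The model is
then estimated directly, for example by the Simplified Refined Instrumental Variable
method for Continuous-time systems (SRIVC)~\cite{Young1980}, or indirectly through a
discrete-time (DT) model.

The accuracy attainable in this experiment was established by Pan, Welsh, Gonz\'alez and
Rojas~\cite{Pan2020}. They derived the asymptotic Cram\'er-Rao lower bound (CRLB) for the
CT output error model and proved that the SRIVC estimator attains it, provided that it is
consistent and uses the correct input hold. They also showed that neither the bound nor
the converging point depends on how the output is interpolated. Thus, nothing is gained
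by a better reconstruction of the output from its samples. This leaves open how much
would be gained by \emph{measuring} the output between those samples. A closely related
question is how accurately an efficient estimator predicts the intersample output.

The choice of sampling instants is a classical topic in experiment
design~\cite{Astrom1969,Goodwin1977}, and the usual practical advice is to sample at a
fixed multiple of the system bandwidth. Enforcing the correct relative degree is known
not to increase the asymptotic covariance~\cite[Theorem~4.2]{Gonzalez2018}, and the
converging points of the CT and DT refined instrumental variable methods correspond when
the relative degree is at most one~\cite{Gonzalez2023}. These results do not quantify the
loss for models of arbitrary order. The Fisher information for the poles of a high-order
system is known to be severely ill-conditioned~\cite{Sun2023}. That is a different
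effect from the one studied here, since we compare two information matrices in a way
that does not depend on the parameterisation.

The objective of this paper is to determine the loss for all orders and relative degrees.
We consider stable, strictly proper systems with a white ZOH input, where the sampling
period is at most the reciprocal of the largest pole modulus. It is shown that there is
a sharp threshold. Under fast sampling it is located at
\begin{equation}\label{eq:rule}
 T\,\bigl|\text{sum of the poles}\bigr|\approx\frac{\pi}{2}\times\text{relative degree of the model}.
\end{equation}
Below the threshold, random sampling offsets improve the CRLB of~\cite{Pan2020} by at most
an absolute constant factor. Above it the improvement is exponential, and we determine the
exponent up to absolute constant factors, including throughout the transition. For
relative degree one, we determine the improvement itself up to constant factors. This also
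gives an exponential gap in intersample accuracy between estimators that enforce the
relative degree and those that do not.

The closest mathematical precedents that we know concern polynomials, which can be
exponentially larger between equispaced nodes than at the
nodes~\cite{Coppersmith1992,Rakhmanov2007,Platte2011}. Our threshold is the point at which
the Mhaskar-Rakhmanov-Saff number~\cite{Mhaskar1985,Levin2001} of the model sensitivities
crosses the Nyquist frequency. We borrow this concept and the method of restricted range
inequalities from weighted approximation theory. The estimates needed here must be uniform
in the number of poles and in their distance from the imaginary axis, and we prove them
directly. To our knowledge, the threshold and the growth laws are new.

The paper proceeds as follows. Section~\ref{sec:pre} defines the system, the bounds and
the information loss. Section~\ref{sec:results} contains the two main theorems,
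Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes the paper.
The supporting lemmas are proven in the Appendix.

\section{Preliminaries}\label{sec:pre}

This section describes the experiment and the quantity to be analysed.

\subsection{System and Model Definitions}

The model is $G(p,\theta)=B(p)/A(p)$, where $p$ denotes differentiation,
\[
 B(p)=b_0p^m+\dots+b_m,\qquad A(p)=a_1p^n+\dots+a_np+1,
\]
and $\theta=[a_1\ \dots\ a_n\ b_0\ \dots\ b_m]^\top$. The relative degree of the model is
$r=n-m$. The system $G^*=B^*/A^*$ has parameter vector $\theta^*$ and poles
$s_1,\dots,s_n$, listed with multiplicity. Its known input $\mathring u(t)$ is constant
between the instants $t_k=kT$, and its noise-free output in stationary operation is
$\mathring x(t)=G^*(p)\mathring u(t)$. One measurement is taken per period,
\begin{equation}\label{eq:obs}
 y_k=\mathring x(t_k+\tau_kT)+e_k,\qquad k=1,\dots,N,
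\end{equation}
where the $e_k$ are i.i.d.\ $\mathcal N(0,\lambda)$. The offsets $\tau_k\in[0,1)$ are known
and are chosen independently of the input and the noise. The experiment
of~\cite{Pan2020} is the case $\tau_k=0$.

\subsection{Cram\'er-Rao Lower Bound}

Let $\psi(t)=\frac{\partial G}{\partial\theta}(p,\theta^*)\mathring u(t)$, and define
\[
 M(\tau)=\mathbb E\{\psi(t_k+\tau T)\psi^\top(t_k+\tau T)\},\qquad
 \bar M=\int_0^1M(\tau)\,d\tau .
\]
The score of~\eqref{eq:obs} is $\lambda^{-1}\sum_ke_k\psi(t_k+\tau_kT)$, so a sample with
offset $\tau$ contributes the Fisher information $M(\tau)/\lambda$. For zero offsets, the
asymptotic CRLB is $P_{CR}=\lambda M(0)^{-1}$, as in~\cite[Theorem~1]{Pan2020}. For
independent uniform offsets, it is $\bar P_{CR}=\lambda\bar M^{-1}$.

\begin{definition}[Intersample information loss]
The intersample information loss is
\[
 \kappa:=\max_{\xi\ne0}\frac{\xi^\top P_{CR}\,\xi}{\xi^\top\bar P_{CR}\,\xi}
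 =\max_{\xi\ne0}\frac{\xi^\top\bar M\xi}{\xi^\top M(0)\xi}.
\]
\end{definition}

The loss also has a meaning within the standard experiment. Let
\[
 V(\theta)=\frac1T\int_0^T\mathbb E\bigl\{[(G(p,\theta)-G^*(p))\mathring u(t)]^2\bigr\}dt
\]
be the CT simulation error. Its second-order expansion at $\theta^*$ is
$(\theta-\theta^*)^\top\bar M(\theta-\theta^*)$. We call an estimator $\theta^N$ efficient
if $\sqrt N(\theta^N-\theta^*)$ converges in distribution to $\mathcal N(0,P_{CR})$. For
such an estimator, the limiting distribution of $NV(\theta^N)$ has mean
\begin{equation}\label{eq:Vbar}
 \bar V=\lambda\tr\{M(0)^{-1}\bar M\},\qquad
 \lambda\kappa\le\bar V\le\lambda(n+m+1)\kappa .
\end{equation}
The corresponding mean at the sampling instants is always $\lambda(n+m+1)$.

\subsection{Notation}

The letters $c$ and $C$ denote positive absolute constants that may change from line to
line. We write $X\asymp Y$ if $cY\le X\le CY$. The constants in $O(\cdot)$ are also
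absolute. In particular, none of them depends on $n$, $m$, $T$ or the system.

The normalised poles are $\nu_l=-Ts_l$. With principal square roots and $x_+=\max(x,0)$, put
\begin{equation}\label{eq:beta}
 \sigma=\sum_{l=1}^n\nu_l,\qquad
 \beta=2\sum_{l=1}^n\frac{\nu_l}{\sqrt{\nu_l^2+\pi^2}},\qquad
 E=\frac{(\beta-r)_+^{3/2}}{\beta^{1/2}} .
\end{equation}
These numbers are real, since the poles are closed under conjugation. For a function on
the imaginary axis, $\|F\|_I^2=\frac1{2\pi}\int_I|F(i\omega)|^2d\omega$, and the subscript
is omitted when $I=\mathbb R$.

\section{Theoretical Results}\label{sec:results}

We first treat relative degree one and then derive the threshold for all relative degrees.
The following assumptions are in force throughout this section and the Appendix.

\begin{assumption}\label{A1}
The system is asymptotically stable, $A^*$ and $B^*$ are coprime, $\deg A^*=n$ and
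$\deg B^*\le m<n$.
\end{assumption}
\begin{assumption}\label{A2}
The input is the ZOH interpolation of an i.i.d.\ sequence with zero mean and unit
variance, which is independent of the noise.
\end{assumption}
\begin{assumption}\label{A3}
Every pole satisfies $T|s_l|\le1$.
\end{assumption}

Assumption~\ref{A3} holds, for example, if the sampling frequency $2\pi/T$ is ten times the
largest pole modulus. Repeated and arbitrarily lightly damped poles are allowed.

Let $L(s)=\prod_l(s+\nu_l)$, $H(s)=(1-e^{-s})/s$ and
\[
 \mathcal F_r=\{P/L^2:\ P\text{ is a real polynomial with }\deg P\le2n-r\}.
\]
For $F\in\mathcal F_r$, let $f$ be the inverse Laplace transform of $FH$, that is, the
response of $F$ to a unit pulse. By Lemma~\ref{lem:red} (see Appendix),
\begin{equation}\label{eq:Q}
 \kappa=\max_{0\ne F\in\mathcal F_r}\frac{\bar Q(F)}{Q_0(F)},\qquad
 Q_\tau(F)=\sum_{k\ge0}f(k+\tau)^2,\qquad \bar Q(F)=\int_0^1Q_\tau(F)\,d\tau .
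\end{equation}
In particular, the loss does not depend on the zeros of the system.

\subsection{Information Loss for Relative Degree One}

Since $\mathcal F_r\subset\mathcal F_1$, relative degree one is the worst case for a given
set of poles.

\begin{thm}[Loss for relative degree one]\label{thm:one}
Under Assumptions~\ref{A1}--\ref{A3}, the following statements hold.
\begin{enumerate}
\item For every $r\ge1$, the matrix $M(0)$ is positive definite and
$\kappa\le(1+\sqrt{e^{4\sigma}-1})^2\le2e^{4\sigma}$.
\item If $r=1$ and $\sigma\ge1$, then
\[
 \kappa\asymp\frac{e^{4\sigma}}{\sigma^2(1+\log\sigma)^3}.
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:one}, Statement 1]
We express the intersample response through the values of the ZOH equivalent on the
negative real axis. Write $F\in\mathcal F_1$ as $\mathbf c(sI-\mathbf A)^{-1}\mathbf b$,
where $\mathbf A$ has characteristic polynomial $L^2$. With $\Phi=e^{\mathbf A}$ and
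$\Gamma=\mathbf A^{-1}(\Phi-I)\mathbf b$, the ZOH equivalent is
\[
 F_d(z)=\sum_{k\ge1}f(k)z^{-k}=\mathbf c(zI-\Phi)^{-1}\Gamma .
\]
Fix $0<\tau<1$. For $z\notin(-\infty,0]$, Euler's integral
$z^{\tau-1}=\frac{\sin\pi\tau}{\pi}\int_0^\infty\frac{x^{\tau-1}}{x+z}dx$ and partial
fractions give
\[
 \phi(z):=\frac{z^\tau-1}{z-1}=\int_0^\infty\frac{d\mu_\tau(x)}{x+z},\qquad
 d\mu_\tau(x)=\frac{\sin\pi\tau}{\pi}\,\frac{x^\tau}{1+x}\,dx .
\]
Since $|\Im\nu_l|<\pi$, the principal power $\Phi^\tau$ is $e^{\tau\mathbf A}$. The integral
of the impulse response of $F$ over $[k,k+\tau]$ is therefore
$I_k=\mathbf c\Phi^k\phi(\Phi)\Gamma$, and $f(k+\tau)=f(k)+I_k-I_{k-1}$ with $I_{-1}=0$.
By the resolvent identity,
\[
 \sum_{k\ge0}I_kz^{-k-1}=\int_0^\infty\frac{F_d(z)-F_d(-x)}{z+x}\,d\mu_\tau(x).
\]
Hence, for $|z|=1$ and $z\ne-1$,
\begin{align}
 \sum_{k\ge0}f(k+\tau)z^{-k}&=z^\tau F_d(z)-\int_0^\infty\frac{z-1}{z+x}F_d(-x)\,d\mu_\tau(x),
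 \label{eq:modz}\\
 f(\tau)=I_0&=-\int_0^\infty F_d(-x)\,d\mu_\tau(x).\label{eq:first}
\end{align}

Next, we bound $F_d(-x)$. Put $\alpha_l=\alpha_{n+l}=e^{-\nu_l}$. The Takenaka-Malmquist
functions~\cite{Heuberger2005}
\[
 \frac{\sqrt{1-|\alpha_j|^2}}{z-\alpha_j}\prod_{l<j}\frac{1-\bar\alpha_lz}{z-\alpha_l},
 \qquad j=1,\dots,2n,
\]
are orthonormal on the unit circle, and their span contains $F_d$. The Cauchy-Schwarz
inequality gives $F_d(-x)^2\le\Xi(x)Q_0(F)$, where
\[
 \Xi(x)=\sum_{j=1}^{2n}\frac{1-|\alpha_j|^2}{|x+\alpha_j|^2}\prod_{l<j}\varrho_l(x),\qquad
 \varrho_j(x)=\frac{|1+\bar\alpha_jx|^2}{|x+\alpha_j|^2}
 =1+\frac{(1-x^2)(1-|\alpha_j|^2)}{|x+\alpha_j|^2}.
\]
Assumption~\ref{A3} implies $\Re\alpha_j\ge|\alpha_j|/2$, so that
\begin{equation}\label{eq:xa}
 |x+\alpha_j|^2\ge|\alpha_j|^2(1+x+x^2),\qquad x\ge0 .
\end{equation}
Thus $\varrho_j(x)\le|\alpha_j|^{-2}$, and a telescoping sum yields
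$\Xi(x)\le(e^{4\sigma}-1)/(1+x^2)$.

Let $\ell(x)$ be the root mean square of $(z-1)/(z+x)$ on the unit circle. It equals
$\sqrt{2/(1-x)}$ for $x<1$ and $\ell(1/x)/x$ for $x>1$. By~\eqref{eq:modz},
\begin{equation}\label{eq:mink}
 Q_\tau(F)^{1/2}\le\Bigl(1+\int_0^\infty\Xi^{1/2}\ell\,d\mu_\tau\Bigr)Q_0(F)^{1/2}.
\end{equation}
Substituting $1/x$ for $x$ on $(1,\infty)$ and using $x^\tau+x^{1-\tau}\le1+x$, we obtain
\begin{equation}\label{eq:less1}
 \int_0^\infty\frac{\ell\,d\mu_\tau}{\sqrt{1+x^2}}
 =\frac{\sin\pi\tau}{\pi}\int_0^1\frac{(x^\tau+x^{1-\tau})\,\ell(x)}{(1+x)\sqrt{1+x^2}}\,dx
 \le\frac{2\sqrt2}{\pi}<1 .
\end{equation}
Therefore $Q_\tau\le(1+\sqrt{e^{4\sigma}-1})^2Q_0$. In particular, $Q_0(F)=0$ forces $f=0$
and hence $F=0$. Statement~1 now follows from Lemma~\ref{lem:red}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}, Statement 2]
For $0\le x\le1$, inequality~\eqref{eq:xa} gives
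\[
 \varrho_j(x)\le|\alpha_j|^{-2}\bigl(1-x(1-|\alpha_j|^2)\bigr).
\]
Since $1-|\alpha_l|^2\ge\frac12\Re\nu_l$, we have
$\prod_{j\le2n}\varrho_j(x)\le e^{4\sigma-\sigma x}$ on this interval. For $x\le1/2$, the
telescoping identity $(1-x^2)\Xi=\prod_{j\le2n}\varrho_j-1$ then shows that
$\Xi(x)\le Ce^{4\sigma-\sigma x}$.

All the $\varrho_j$ are at least one for $x\le1$ and at most one for $x\ge1$. Hence, for
$x\ge1/2$ every partial product is at most $e^{7\sigma/2}$, and
$\Xi(x)\le C\sigma e^{7\sigma/2}/(1+x^2)$. By~\eqref{eq:mink} and~\eqref{eq:less1},
\[
 (Q_\tau/Q_0)^{1/2}\le C\sin(\pi\tau)\,e^{2\sigma}\sigma^{-1-\tau}+C\sigma^{1/2}e^{7\sigma/4}.
\]
The upper bound follows by squaring and integrating, since
\begin{equation}\label{eq:log3}
 \int_0^1\sin^2(\pi\tau)\,\sigma^{-2\tau}d\tau\asymp(1+\log\sigma)^{-3}.
\end{equation}

For the lower bound, note that $F\mapsto F_d$ is injective by Statement~1. By a dimension
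count, it maps $\mathcal F_1$ onto the real strictly proper functions with denominator
$\prod_{l\le n}(z-\alpha_l)^2$. We may thus choose $F$ such that
\begin{equation}\label{eq:allpass}
 F_d(z)=\prod_{l=1}^n\Bigl(\frac{1-\bar\alpha_lz}{z-\alpha_l}\Bigr)^2-e^{-2\sigma}.
\end{equation}
This is an all-pass function minus its value at infinity, so $Q_0(F)=1-e^{-4\sigma}\le1$.
By conjugate symmetry, $F_d(-x)=\prod_{l\le n}\varrho_l(x)-e^{-2\sigma}$. This is
non-negative for all $x>0$, because $\varrho_l(x)=1/\varrho_l(1/x)\ge|\alpha_l|^2$.
Consequently, there is no cancellation in~\eqref{eq:first}.

For $x\le1$, the inequality $|x+\alpha_l|\le x+|\alpha_l|$ gives
\[
 \varrho_l(x)\ge\Bigl(\frac{1+|\alpha_l|x}{x+|\alpha_l|}\Bigr)^2
 \ge\exp\bigl(2\Re\nu_l-4x\sinh\Re\nu_l\bigr)\ge\exp\bigl((2-5x)\Re\nu_l\bigr).
\]
Hence $F_d(-x)\ge e^{2\sigma}/3$ for $x\le1/(5\sigma)$, and~\eqref{eq:first} yields
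$|f(\tau)|\ge c\sin(\pi\tau)e^{2\sigma}\sigma^{-1-\tau}$. Since
$\kappa\ge\int_0^1f(\tau)^2d\tau$, the lower bound follows from~\eqref{eq:log3}.
\end{proof}

\subsection{Sampling Threshold for Arbitrary Relative Degree}

Next, we determine how large the relative degree must be in order to prevent this growth.

\begin{thm}[Sampling threshold]\label{thm:main}
Under Assumptions~\ref{A1}--\ref{A3}, with $\beta$ and $E$ given in~\eqref{eq:beta}, the
following statements hold.
\begin{enumerate}
\item Suppose that $\beta\le(1-\varepsilon)(r-1)$ with $0<\varepsilon<1$, and that
$\eta:=\frac\pi2e^{-0.3\,\varepsilon^{3/2}(r-1)}<1$. Then, for every offset $\tau$,
\[
 \Bigl(\frac{1-\eta}{1+\eta}\Bigr)^2M(0)\preceq M(\tau)\preceq
 \Bigl(\frac{1+\eta}{1-\eta}\Bigr)^2M(0).
\]
\item For all values of $\beta$ and $r$,
\begin{equation}\label{eq:law}
 c\,(1+E)\le\log(2+\kappa)\le C\,(1+E).
\end{equation}
\end{enumerate}
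\end{thm}

The proof compares the Nyquist band with a band $[-a,a]$ of adjustable width. For $a\ge2$,
let $w_l=\nu_l/\sqrt{\nu_l^2+a^2}$ and
\begin{equation}\label{eq:defs}
 \beta(a)=2\sum_lw_l,\qquad D_a(z)=2\sum_l\frac{w_l}{z^2+\nu_l^2},\qquad
 g(z)=2\sum_l\frac{\nu_l}{z^2+\nu_l^2},
\end{equation}
so that $\beta=\beta(\pi)$. From here on, $z$ is a complex frequency, with $s=iz$. Write
$z=\frac a2(\zeta+\zeta^{-1})$ with $|\zeta|\le1$. For real $\rho$, define
\begin{equation}\label{eq:h}
 q_l=\frac{1-w_l}{1+w_l},\qquad
 \Lambda(\zeta)=\prod_l\frac{\zeta^2+q_l}{1+q_l\zeta^2},\qquad
 h_{a,\rho}(z)=\rho\log|\zeta|-\log|\Lambda(\zeta)| .
\end{equation}
Lemma~\ref{lem:sums} collects the bounds on the sums in~\eqref{eq:defs}.
Lemma~\ref{lem:range} shows that $h_{a,\rho}$ is even, is symmetric about the real axis
and vanishes on $[-a,a]$. Off this interval it is locally the real part of a primitive of
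\begin{equation}\label{eq:hprime}
 \frac{\beta(a)-\rho}{\sqrt{z^2-a^2}}-\sqrt{z^2-a^2}\,D_a(z),
\end{equation}
where the root behaves like $z$ at infinity. The same lemma gives, for $F\in\mathcal F_r$
and $\rho\le r-1$,
\begin{equation}\label{eq:range}
 \int_{|\omega|>a}|F(i\omega)|^2e^{-2h_{a,\rho}(\omega)}d\omega
 \le\int_{|\omega|<a}|F(i\omega)|^2d\omega .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Statement 1]
Take $a=\pi(1+\varepsilon/2)^{-1/2}>2$. By Lemma~\ref{lem:sums}(b),
\[
 \beta(a)\le(1+\varepsilon/2)\beta\le(1-\varepsilon/2)(r-1).
\]
Since $D_a\ge0$ on $[a,\infty)$, integration of~\eqref{eq:hprime} gives, for $\omega\ge\pi$,
\[
 h_{a,r-1}(\omega)\le-\frac\varepsilon2(r-1)\arcosh\frac\pi a
 =-\frac\varepsilon2(r-1)\arsinh\sqrt{\varepsilon/2}\le-0.3\,\varepsilon^{3/2}(r-1).
\]
As $|H(i\omega)|\ge2/\pi$ for $|\omega|\le\pi$, inequality~\eqref{eq:range} implies
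$\|F\|_{|\omega|>\pi}\le\eta\|FH\|_{|\omega|<\pi}$. By~\eqref{eq:al2}, the ratio
$Q_\tau(F)^{1/2}/\|FH\|_{|\omega|<\pi}$ lies in $[1-\eta,1+\eta]$ for every $\tau$ and every
$F\ne0$. This proves the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Statement 2, upper bound]
We show that the energy of $F$ in a band slightly narrower than the Nyquist band exceeds
the energy that aliases into that band. Put $D_0=D_\pi(\pi)\asymp\beta$ and
\[
 d=K_1\Bigl(\frac{(\beta-r)_+}{\beta}+\beta^{-2/3}\Bigr),\qquad
 X=\sqrt{2\pi}\,D_0\,d^{3/2}\asymp K_1^{3/2}(1+E).
\]
Here $K_1\ge1$ is a large absolute constant. We also use a small absolute constant
$d_0\le1$. If $d>d_0$, then $\beta\le C(1+E)$. Since $\sigma\le2.5\beta$, the claim then
follows from Theorem~\ref{thm:one}.

Suppose that $d\le d_0$, which implies $\beta\ge1$. Let
\[
 a_+=\pi+d/20,\qquad a_-=\pi-d,\qquad\rho=\beta(a_+).
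\]
By Lemma~\ref{lem:sums}(b),
$\beta-\rho\ge c\beta d=cK_1((\beta-r)_++\beta^{1/3})$. We can therefore fix $K_1$ such that
$\rho\le r-1$ and $X\ge30$. By Lemma~\ref{lem:sums}(d), $D_a(\omega)=D_0(1+O(d))$ whenever
$a$ and $\omega$ are within $O(d)$ of $\pi$.

By~\eqref{eq:hprime}, $h_{a_+,\rho}$ decreases on $[a_+,\infty)$. Hence, for
$\omega\ge\pi+d$ and small $d_0$,
\begin{equation}\label{eq:decay}
 h_{a_+,\rho}(\omega)\le-\tfrac23(0.95)^{3/2}X(1+O(d))\le-0.6X .
\end{equation}
Next, $\beta(a_-)-\rho=\int_{a_-}^{a_+}aD_a(a)\,da=1.05\pi D_0d\,(1+O(d))$. By
Lemma~\ref{lem:range}(c), the maximum of $h_{a_-,\rho}$ on the real axis is attained at a
point $a_-+x$ with $0\le x\le Cd$. For such $x$, integration of~\eqref{eq:hprime} gives
\[
 h_{a_-,\rho}(a_-+x)=\sqrt{2\pi}\,D_0\bigl(1.05\,d\,x^{1/2}-\tfrac23x^{3/2}\bigr)+O(dX).
\]
The bracket is largest at $x=0.525d$. Thus, on the whole real axis and for small $d_0$,
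\begin{equation}\label{eq:growth}
 h_{a_-,\rho}\le\tfrac43(0.525)^{3/2}X+O(dX)\le0.55X .
\end{equation}
The leading coefficients in~\eqref{eq:decay} and~\eqref{eq:growth} are $0.617\ldots$ and
$0.507\ldots$, respectively.

Applying~\eqref{eq:range} with $a_+$ and with $a_-$, we find
\[
 \|F\|_{|\omega|>\pi+d}\le e^{-0.6X}\|F\|,\qquad
 \|F\|_{|\omega|<\pi-d}\ge2^{-1/2}e^{-0.55X}\|F\| .
\]
By~\eqref{eq:al3} and $X\ge30$,
\[
 Q_0(F)^{1/2}\ge\Bigl(\frac{\sqrt2}{\pi}e^{-0.55X}-e^{-0.6X}\Bigr)\|F\|
 \ge\frac15e^{-0.55X}\|F\| .
\]
Since $Q_\tau(F)\le\|F\|^2$ for every $\tau$, we conclude that $\kappa\le25e^{1.1X}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Statement 2, lower bound]
Since $\log(2+\kappa)\ge\log2$, we may assume that $E$ exceeds a large absolute constant.
We construct an element of $\mathcal F_r$ whose pulse response is exponentially close to a
wave packet at the Nyquist frequency that vanishes at every sampling instant.

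\emph{Choice of the band.} Put $\varepsilon=1-r/\beta\in(0,1)$, so that
$E=\varepsilon^{3/2}\beta\le\beta$. Let $\rho=\lceil(1-\varepsilon/4)\beta\rceil\ge r$, and
let $K$ be the constant in Lemma~\ref{lem:sine}. Since
$\varepsilon\beta=E^{2/3}\beta^{1/3}$ and $E$ is large,
\[
 (1-\varepsilon/4)\beta\le\rho+K\beta^{1/3}\le(1-\varepsilon/8)\beta .
\]
By Lemma~\ref{lem:sums}(b), there is an $a$ with $\beta(a)=\rho+K\beta^{1/3}$, and
\[
 \pi+\varepsilon/6\le\pi(1-\varepsilon/8)^{-1/2}\le a\le\pi(1-\varepsilon/4)^{-3/2}\le\pi+2\varepsilon .
\]
Take $P_0$ from Lemma~\ref{lem:sine}, and set
\[
 \tilde S(z)=\frac{P_0(z)}{L(iz)^2},\qquad
 \tilde h(z)=h_{a,\rho}(z)+\log\Bigl|\frac{L(-iz)}{L(iz)}\Bigr| .
\]
Since $L(iz)L(-iz)=\prod_l(z^2+\nu_l^2)$ and $\beta^{-2/3}=\varepsilon E^{-2/3}$, that lemma gives
\begin{equation}\label{eq:Sbounds}
 |\tilde S|\le C\ \text{ on }\mathbb R,\qquad
 |\tilde S(z)|\ge cE^{-2/3}\,\frac{|\Im z|}{\varepsilon}\,e^{\tilde h(z)}\
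 \text{ for }|z-\pi|\le\varepsilon .
\end{equation}

\emph{Growth near the Nyquist frequency.} Consider the disc $|z-\pi|\le c_0\varepsilon$,
where $c_0<1/12$ is a small absolute constant. In its upper half,
$\sqrt{z^2-a^2}=i\sqrt{a^2-z^2}$ with the principal root. By~\eqref{eq:hprime},
\[
 \frac{\partial h_{a,\rho}}{\partial\Im z}
 =\Re\Bigl(\frac{\beta(a)-\rho}{\sqrt{a^2-z^2}}+\sqrt{a^2-z^2}\,D_a(z)\Bigr)
 \ge2c_1\beta\sqrt\varepsilon ,
\]
where $c_1>0$ is absolute and does not depend on $c_0$ once $c_0$ is small. Indeed, the
first term has positive real part. By Lemma~\ref{lem:sums}(c) and (d), the second term is
$\sqrt{a^2-\pi^2}\,D_a(\pi)(1+O(c_0))$, and $D_a(\pi)\ge c\beta$.

The derivative of $\log|L(-iz)/L(iz)|$ with respect to $\Im z$ is
$\Re g(z)=g(\pi)+O(c_0\beta\varepsilon)$. Both terms of $\tilde h$ vanish on the real
diameter of the disc. Using the symmetry of $h_{a,\rho}$, we can therefore fix $c_0$ such that
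\begin{equation}\label{eq:hlow}
 \tilde h(z)\ge g(\pi)\Im z+c_1\beta\sqrt\varepsilon\,|\Im z|,\qquad|z-\pi|\le c_0\varepsilon .
\end{equation}

\emph{The wave packet.} Choose $\delta\in[c_0\varepsilon/2,c_0\varepsilon]$ such that $P_0$
has no zero on the circle $\mathcal C=\{|z-\pi|=\delta\}$. Put
$J=c_1\beta\sqrt\varepsilon\,\delta/2\asymp E$ and
\[
 \varphi(x)=\Bigl(1-\frac{x^2}{\delta^2}\Bigr)\exp\Bigl(-J\frac{x^2}{\delta^2}-ig(\pi)x\Bigr),
 \qquad\Psi(z)=z\,\varphi(z-\pi).
\]
For $|x|=\delta$, we have $|1-x^2/\delta^2|=2|\Im x|/\delta$ and
\[
 \Re(-Jx^2/\delta^2)=-J+2J(\Im x)^2/\delta^2\le-J+c_1\beta\sqrt\varepsilon\,|\Im x| .
\]
Together with~\eqref{eq:Sbounds} and~\eqref{eq:hlow}, this gives
\begin{equation}\label{eq:small}
 |\Psi/\tilde S|\le CE^{2/3}e^{-J}\qquad\text{on }\mathcal C .
\end{equation}

\emph{Approximation within the model.} We use Hermite's interpolation formula. Let $R$ be
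$\tilde S$ times the sum of the principal parts of $\Psi/\tilde S$ inside $\mathcal C$.
Their poles are cancelled by the zeros of $P_0$, so $R(z)=P_1(z)/L(iz)^2$ for a polynomial
$P_1$ of degree at most $2n-\rho$. Let $\Psi_0$ equal $\Psi$ on $(\pi-\delta,\pi+\delta)$
and zero elsewhere on $\mathbb R$. By the residue theorem, for real $\omega\notin\mathcal C$,
\[
 \Psi_0(\omega)-R(\omega)
 =\frac{\tilde S(\omega)}{2\pi i}\oint_{\mathcal C}\frac{\Psi(z)}{\tilde S(z)}\,\frac{dz}{z-\omega}.
\]
The integral $\oint_{\mathcal C}|dz|/|z-\omega|$ is a fixed function of
$(\omega-\pi)/\delta$. This function is square integrable, since it has two logarithmic
singularities and decays like the reciprocal of its argument. Define
\[
 F(i\omega)=R(\omega)+\overline{R(-\omega)},\qquad
 F_0(i\omega)=\Psi_0(\omega)+\overline{\Psi_0(-\omega)} .
\]
The numerator $P_1(\omega)+\overline{P_1(-\omega)}$ is a real polynomial in $i\omega$, so
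$F\in\mathcal F_r$. By~\eqref{eq:Sbounds} and~\eqref{eq:small},
\begin{equation}\label{eq:err}
 \|F-F_0\|\le C\delta^{1/2}E^{2/3}e^{-J}.
\end{equation}

\emph{Cancellation of the aliases.} For real $x$, $\overline{\varphi(-x)}=\varphi(x)$. Hence
\begin{equation}\label{eq:cancel}
 (F_0H)(i(\pm\pi+x))=\mp i(1+e^{-ix})\varphi(x),\qquad|x|<\delta,
\end{equation}
and $F_0$ vanishes at all other frequencies. The two terms cancel in the sum~\eqref{eq:al1}
when $\tau=0$. Therefore,
\[
 Q_0(F)^{1/2}\le\|F-F_0\|,\qquad \bar Q(F)^{1/2}=\|FH\|\ge\|F_0H\|-\|F-F_0\| .
\]
Integrating~\eqref{eq:cancel} over $|x|\le\delta/(2\sqrt J)$ shows that
$\|F_0H\|\ge c\delta^{1/2}J^{-1/4}$. By~\eqref{eq:err}, $F\ne0$ for large $E$, and
$\kappa^{1/2}\ge cE^{-11/12}e^J-1$. Since $J\asymp E$, the lower bound follows.
\end{proof}

\begin{rem}
By~\eqref{eq:law}, the loss is bounded over a family of systems satisfying the assumptions
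if and only if $(\beta-r)_+/r^{1/3}$ is bounded. By Lemma~\ref{lem:sums}(a),
$\beta=\frac2\pi\sigma(1+O(\max_l|\nu_l|^2))$, which explains~\eqref{eq:rule}. For $n\ge2$
we have $\sigma=Ta_2^*/a_1^*$. Under fast sampling, the threshold can therefore be read
from the two leading denominator coefficients as $T\approx\frac\pi2(n-m)a_1^*/a_2^*$.
\end{rem}

\begin{rem}
Randomisation is not essential. When $\tau=1/2$, the two terms in~\eqref{eq:cancel} add
instead of cancelling. Alternating between the offsets $0$ and $1/2$ thus already improves
the bound by a factor $e^{cE}$ in some direction when $E$ is large. The input may also be
coloured. If its DT spectral density lies between $\phi_{\min}>0$ and $\phi_{\max}$, it
enters~\eqref{eq:al1} as a weight and changes $\kappa$ by at most the factor
$\phi_{\max}/\phi_{\min}$.
\end{rem}

The ZOH conversion of an unconstrained, strictly proper DT estimate corresponds to the
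model with $m=n-1$~\cite{Gonzalez2018}. The next result measures the cost of this choice.

\begin{cor}\label{cor}
Let $G^*=b^*/A^*$, with $b^*$ a non-zero constant, and suppose that
Assumptions~\ref{A1}--\ref{A3} hold. In the standard experiment, an efficient estimator in
the model with $m=0$ has
\[
 \bar V=\lambda(n+1)\bigl(1+O(e^{-n/30})\bigr)\qquad\text{as }n\to\infty .
\]
If $\sigma\ge1$, an efficient estimator in the model with $m=n-1$ has
\[
 \bar V\ge\frac{c\,\lambda\,e^{4\sigma}}{\sigma^2(1+\log\sigma)^3}.
\]
At the sampling instants, the corresponding means are $\lambda(n+1)$ and $2\lambda n$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $n\ge10$, we have $\beta\le2n/\sqrt{\pi^2-1}\le\frac34(n-1)$. Statement~1 of
Theorem~\ref{thm:main}, with $r=n$ and $\varepsilon=1/4$, shows that all eigenvalues of
$M(0)^{-1}\bar M$ are $1+O(e^{-n/30})$ for large $n$. This gives the first claim. The second
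follows from~\eqref{eq:Vbar} and Theorem~\ref{thm:one}.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples use $A^*(p)=(1+p/\omega_0)^n$, with any numerator allowed by
Assumption~\ref{A1}. The numbers are evaluations of analytical expressions.

\subsection{Example 1: Tenth order system}

Let $n=10$ and $m=9$, and let the sampling frequency be $10\omega_0$. Then $\nu_l=\pi/5$
and $\sigma=2\pi$. For $0<\tau\le1$, the derivative of the step response at time $\tau T$
in the direction $F$ is $f(\tau)$. The asymptotic CRLB for this value of the step response
is therefore $\lambda\max_Ff(\tau)^2/Q_0(F)$. At time $T$, it is at most $\lambda$.

Now take $F$ as in~\eqref{eq:allpass}, and put $\alpha=e^{-\pi/5}$. Since
$40\sinh(\pi/5)<26.82$, for all $x\ge0$,
\[
 F_d(-x)=\Bigl(\frac{1+\alpha x}{x+\alpha}\Bigr)^{20}-e^{-4\pi}\ge e^{4\pi-26.82x}-e^{-4\pi}.
\]
Using $F_d(-x)\ge0$ and $(1+x)^{-1}\ge e^{-x}$ in~\eqref{eq:first}, we obtain
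\[
 |f(1/2)|\ge\frac1{2\sqrt\pi}\Bigl(\frac{e^{4\pi}}{27.82^{3/2}}-e^{-4\pi}\Bigr)>550 .
\]
Hence, the CRLB for the step response at time $T/2$ exceeds $3\times10^5\lambda$, although
the sampling frequency is ten times the modulus of every pole.

\subsection{Example 2: Increasing order}

Fix $\nu=\omega_0T\le1$. Then $\beta=2n\nu/\sqrt{\nu^2+\pi^2}$, and the threshold $\beta=r$ reads
\[
 \omega_0\sqrt{4n^2/r^2-1}=\pi/T .
\]
The Nyquist frequency must thus be compared with the left-hand side, which is about
$2n\omega_0$ for $r=1$ and equals $\sqrt3\,\omega_0$ for $r=n$.

At the sampling frequency of Example~1, $\beta/n=2/\sqrt{26}\approx0.392$. Suppose that
$r/n$ converges as $n\to\infty$. By Theorem~\ref{thm:main}, $\kappa$ tends to one
exponentially fast if the limit exceeds $2/\sqrt{26}$, and it grows exponentially in $n$ if
the limit is smaller. For $r=1$ and any fixed $\nu$, however small,
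Theorem~\ref{thm:one} gives $n^{-1}\log\kappa\to4\nu$.

\section{Conclusion}\label{sec:con}

We have determined how much the asymptotic CRLB for the CT output error model can be
improved by observing the output at random offsets from the sampling instants. The analysis
covers stable, strictly proper systems with a white ZOH input and $T|s_l|\le1$. The
improvement is bounded when $\beta\le r$, and it is exponential in
$(\beta-r)^{3/2}\beta^{-1/2}$ beyond this threshold. An efficient estimator can therefore be
accurate at the sampling instants and exponentially less accurate between them.

The results concern asymptotic variances, with $N\to\infty$ for each fixed system, and do
not address the convergence of any particular algorithm. The constant in the exponent has
been found for relative degree one. For general relative degree, it has been determined
only up to absolute factors.

\section*{Appendix}

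\begin{lem}[Reduction to rational functions]\label{lem:red}
The map $\xi\mapsto F(s)=\xi^\top\frac{\partial G}{\partial\theta}(s/T,\theta^*)$ is a
bijection from $\mathbb R^{n+m+1}$ onto $\mathcal F_r$, and $\xi^\top M(\tau)\xi=Q_\tau(F)$.
Moreover, $\bar Q(F)=\|FH\|^2$ and
\begin{equation}\label{eq:al1}
 Q_\tau(F)=\frac1{2\pi}\int_{-\pi}^{\pi}
 \Bigl|\sum_{j\in\mathbb Z}(FH)(i(\omega+2\pi j))e^{2\pi ij\tau}\Bigr|^2d\omega .
\end{equation}
The right-hand side is at most $\|F\|^2$ for every square integrable $F$. Finally, for
$0<a\le\pi$,
\begin{gather}
 \bigl|Q_\tau(F)^{1/2}-\|FH\|_{|\omega|<\pi}\bigr|\le\|F\|_{|\omega|>\pi},\label{eq:al2}\\
 Q_\tau(F)^{1/2}\ge\tfrac2\pi\|F\|_{|\omega|<a}-\|F\|_{|\omega|>2\pi-a}.\label{eq:al3}
\end{gather}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
The first claim is the usual Sylvester argument. The directional derivative of $G$ is
$(\tilde BA^*-\tilde AB^*)/A^{*2}$, where $\deg\tilde B\le m$, $\deg\tilde A\le n$ and
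$\tilde A(0)=0$. If it vanishes, coprimeness makes $\tilde A$ a constant multiple of $A^*$.
Since $A^*(0)=1$, this gives $\tilde A=\tilde B=0$. The map is thus injective, and both
spaces have dimension $n+m+1$.

The signal $\xi^\top\psi(t_k+\tau T)$ is the convolution of the white input sequence with
the sequence $f(k+\tau)$, so its variance is $Q_\tau(F)$. Plancherel's theorem gives
$\bar Q(F)=\int f^2=\|FH\|^2$. Since $FH$ decays like $\omega^{-2}$, we may fold the Fourier
inversion integral for $f(k+\tau)$ onto $[-\pi,\pi]$. Parseval's identity then
gives~\eqref{eq:al1}.

The bound by $\|F\|^2$ follows from the Cauchy-Schwarz inequality and
$\sum_j|H(i(\omega+2\pi j))|^2=1$. Applying the same estimate to the terms with $j\ne0$
gives~\eqref{eq:al2}. Restricting the integral to $|\omega|<a$, where $|H|\ge2/\pi$,
gives~\eqref{eq:al3}.
\end{proof}

\begin{lem}[Sums over the poles]\label{lem:sums}
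Let $a\ge2$.
\begin{enumerate}
\item[(a)] We have $\Re w_l>0$ and $|w_l|^2\le1/3$. Also $0.4\sigma\le\beta\le\sigma$ and
$\beta=\frac2\pi\sigma(1+O(\max_l|\nu_l|^2))$.
\item[(b)] We have $\beta'(a)=-aD_a(a)$ and $\frac23\le-a\beta'(a)/\beta(a)\le2$.
\item[(c)] For real $\omega\ge2$, $D_a(\omega)\ge\beta(a)\omega^2/(\omega^2+1)^2$.
\item[(d)] For $a\le2\pi$ and $|z-\pi|\le1$, the functions $D_a(z)$ and $g(z)$ and their
first derivatives in $a$ and $z$ are $O(\beta)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Let $w(\nu)=\nu/\sqrt{\nu^2+a^2}$ for $|\nu|\le1$. Then $|w|^2\le1/(a^2-1)\le1/3$. The real
part of $aw'(\nu)=(1+\nu^2/a^2)^{-3/2}$ lies in $[0.66,1.54]$ and equals $1+O(|\nu|^2)$.
Now $2\Re w_l=w(\nu_l)-w(-\bar\nu_l)$ is the integral of $w'$ along a horizontal segment of
length $2\Re\nu_l$. This proves (a).

Differentiation gives $\partial w_l/\partial a=-aw_l/(\nu_l^2+a^2)=-(w_l-w_l^3)/a$. Since
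\[
 \Re(w-w^3)=\Re w\,\bigl(1-(\Re w)^2+3(\Im w)^2\bigr),
\]
part (b) follows from (a).

For (c), note that $w_l/\nu_l^2=(w_l^{-1}-w_l)/a^2$ has positive real part. Therefore,
\[
 \Re\frac{w_l}{\omega^2+\nu_l^2}
 =\frac{\omega^2\Re w_l+|\nu_l|^4\Re(w_l/\nu_l^2)}{|\omega^2+\nu_l^2|^2}
 \ge\frac{\omega^2\Re w_l}{(\omega^2+1)^2}.
\]

Each quantity in (d) has the form $\sum_l\chi(\nu_l)$, where $\chi$ is odd, analytic and
bounded by an absolute constant on $|\nu|\le3/2$. By conjugate symmetry, the sum equals
$\frac12\sum_l(\chi(\nu_l)-\chi(-\bar\nu_l))$. Its modulus is at most
$\sigma\max_{|\nu|\le1}|\chi'|\le C\beta$.
\end{proof}

\begin{lem}[Restricted range inequality]\label{lem:range}
Let $a\ge2$ and $h=h_{a,\rho}$.
\begin{enumerate}
\item[(a)] The function $\Lambda$ is a finite Blaschke product with real coefficients. The
function $h$ is even, satisfies $h(\bar z)=h(z)$ and vanishes on $[-a,a]$. Away from this
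interval and the points $\pm i\nu_l$, it is locally the real part of a primitive
of~\eqref{eq:hprime}.
\item[(b)] Inequality~\eqref{eq:range} holds for $F\in\mathcal F_r$ and $\rho\le r-1$.
\item[(c)] There is an absolute $c_*>0$ with the following property. If $a\le2\pi$ and
$\Delta=\beta(a)-\rho\in[0,c_*\beta]$, then $h$ decreases on $[a+C\Delta/\beta,\infty)$, and
$h\le C\Delta^{3/2}\beta^{-1/2}$ on $\mathbb R$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
By Lemma~\ref{lem:sums}(a), $0<|q_l|<1$. The $q_l$ are closed under conjugation, which
gives the first claims in (a). Put $v=(1-\zeta^2)/(1+\zeta^2)$, so that $\Re v>0$ in the
open disc and $zv=\sqrt{z^2-a^2}$. Direct substitution gives
\begin{gather}
 \Lambda=\prod_l\frac{1-vw_l}{1+vw_l},\qquad
 1-v^2w_l^2=\frac{a^2(z^2+\nu_l^2)}{z^2(\nu_l^2+a^2)},\label{eq:id1}\\
 z^2+\nu_l^2=\frac{a^2(\zeta^2+q_l)(1+q_l\zeta^2)}{4q_l\zeta^2}.\label{eq:id2}
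\end{gather}
Since $dv/dz=a^2/(z^3v)$, we obtain
\[
 -\frac{d\log\Lambda}{dz}=\frac1{zv}\sum_l\frac{2w_l(\nu_l^2+a^2)}{z^2+\nu_l^2}
 =\frac{\beta(a)}{zv}-zvD_a(z).
\]
Together with $d\log\zeta/dz=-1/(zv)$, this proves (a).

For (b), let $F=P/L^2$ and $R(z)=P(iz)/\prod_l(z^2+\nu_l^2)$. Then
$|R(\omega)|=|F(i\omega)|$ for real $\omega$. By~\eqref{eq:id2} and $\deg P\le2n-r$, the
function $U=R\Lambda\zeta^{-r}\sqrt{1-\zeta^2}$ is analytic in the unit disc and continuous
on its closure. For such functions, the Fej\'er-Riesz
inequality~\cite[Theorem~3.13]{Duren1970} states that
\[
 \int_{-1}^1|U(\zeta)|^2d\zeta\le\frac12\int_0^{2\pi}|U(e^{i\vartheta})|^2d\vartheta .
\]
On the diameter, $|d\omega|=\frac a2(1-\zeta^2)\zeta^{-2}d\zeta$. The circle covers $[-a,a]$
twice, with $|d\omega|=\frac a2|1-\zeta^2|d\vartheta$. These substitutions
give~\eqref{eq:range} for $\rho=r-1$. Decreasing $\rho$ only increases $h$.

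For (c), Lemma~\ref{lem:sums}(b) and (c) give
$(\omega^2-a^2)D_a(\omega)\ge c\beta(1-a^2/\omega^2)$ for $\omega>a$. If $c_*$ is small,
then~\eqref{eq:hprime} is negative for $\omega>a+C\Delta/\beta$. Up to that point,
$h(\omega)\le\Delta\arcosh(\omega/a)\le C\Delta^{3/2}\beta^{-1/2}$.
\end{proof}

The last lemma provides a rational analogue of a Chebyshev polynomial. Its two-term form
follows Bernstein and Szeg\H{o}~\cite{Szego1975}. The idea of correcting such a form by a
contraction on an inner circle comes from the theory of orthogonal polynomials with
analytic weights~\cite{Martinez2006}.

\begin{lem}[A bounded rational function with nearly maximal growth]\label{lem:sine}
There are absolute constants $K$ and $\beta_0$ with the following property. Suppose that
$\beta\ge\beta_0$, that $\pi\le a\le2\pi$, and that $\rho=\beta(a)-K\beta^{1/3}$ is a
positive integer. Put $\gamma=\beta^{-1/3}$. Then there is a real polynomial $P_0$ of degree
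at most $2n-\rho$ such that $S(z)=P_0(z)/\prod_l(z^2+\nu_l^2)$ satisfies $|S|\le C$ on
$\mathbb R$ and
\[
 |S(z)|\ge\frac{c\,\gamma^2|\Im z|}{(|z-a|+\gamma^2)^2}\,e^{h_{a,\rho}(z)},\qquad z\ne\pm i\nu_l .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:sine}]
We take $\beta_0\ge1$. Let $h=h_{a,\rho}$ and $W(\zeta)=\Lambda(\zeta)\zeta^{-\rho}$. Then
$|W|=e^{-h}$ and $W(1/\zeta)=1/W(\zeta)$.

\emph{Step 1: $W$ is small on an inner circle.} Let $\zeta=e^{-t+i\vartheta}$ with $t>0$.
By~\eqref{eq:id1} and conjugate symmetry,
\[
 -\log|\Lambda|=\sum_l\log\Bigl|\frac{1+v\bar w_l}{1-vw_l}\Bigr|
 =\sum_l\artanh\frac{2\Re v\,\Re w_l}{1+|vw_l|^2+2\Im v\,\Im w_l}
 \ge\frac{\beta(a)\Re v}{1+|v|^2/3}.
\]
The inequality uses $\artanh x\ge x$, the convexity of $1/x$ over each conjugate pair, and
$|w_l|^2\le1/3$. Furthermore,
\[
 \frac{\Re v}{1+|v|^2}=\frac{\tanh2t}2,\qquad
 \frac{|v|^2}{1+|v|^2}=\frac12\Bigl(1-\frac{\cos2\vartheta}{\cosh2t}\Bigr)\ge\frac{\sin^2\vartheta}2 .
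\]
Hence $-\log|\Lambda|\ge\frac12\beta(a)\tanh(2t)(1+\frac13\sin^2\vartheta)$. We have
$\frac12\tanh2t\ge t-\frac43t^3$, and $\beta/4\le\beta(a)\le\beta$ by
Lemma~\ref{lem:sums}(b). For $\gamma/2\le t\le\gamma$, it follows that
\[
 h\ge K/2-4/3+c\gamma^{-2}\sin^2\vartheta .
\]
Therefore, with constants that do not depend on $K$,
\begin{equation}\label{eq:Wsmall}
 \max_{|\zeta|=e^{-\gamma/2}}|W|^2\le Ce^{-K},\qquad
 \oint_{|\zeta|=e^{-\gamma}}|W|^2|d\zeta|\le Ce^{-K}\gamma .
\end{equation}

\emph{Step 2: construction of $S$.} Consider the real polynomials $Y$ of degree at most
$2\rho$, with the maximum norm on $|\zeta|\le e^{\gamma/2}$. Define
\[
 (\mathcal TY)(\zeta)=\frac1{2\pi i}\oint_{|\xi|=e^{-\gamma}}W(\xi)^2Y(\xi)\frac{\zeta\,d\xi}{1-\zeta\xi}.
\]
Expanding the kernel shows that $(\mathcal TY)(1/\zeta)$ is the principal part of $W^2Y$ at
the origin. In particular, $\mathcal T$ maps this space of polynomials into itself. Since
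$|1-\zeta\xi|\ge c\gamma$, its norm is at most $Ce^{-K}$ by~\eqref{eq:Wsmall}.

Fix $K$ such that this norm and the maximum in~\eqref{eq:Wsmall} are both at most $1/10$.
Then $Y=1-\mathcal TY$ has a solution with $|Y-1|\le1/9$ on $|\zeta|\le e^{\gamma/2}$. Set
\[
 S=\frac{Y(1/\zeta)}{W(\zeta)}+W(\zeta)Y(\zeta).
\]
This function is invariant under $\zeta\mapsto1/\zeta$, so it is a real rational function
of $z$. The function $WS=1-(\mathcal TY)(1/\zeta)+W^2Y$ is analytic on the closed unit
disc. By~\eqref{eq:id2}, $S\prod_l(z^2+\nu_l^2)$ is a constant multiple of
$(WS)\,\zeta^{\rho-2n}\prod_l(1+q_l\zeta^2)^2$. It therefore has no finite poles in $z$ and
is a polynomial $P_0$ of degree at most $2n-\rho$.

\emph{Step 3: upper bound.} We have $|WS|\le20/9$ on the unit circle, and hence in the
disc. Thus $|S|\le3e^h$. Choose $\beta_0$ such that $K\beta_0^{-2/3}\le c_*$. Then
Lemma~\ref{lem:range}(c) gives $h\le CK^{3/2}$ on $\mathbb R$, so that $|S|\le C$ there.

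\emph{Step 4: lower bound.} The function $Z=WSY=Y(1/\zeta)Y(\zeta)+(WY)^2$ is analytic on
the closed disc. On the circle it equals $|Y|^2+(WY)^2$, which has non-negative real part.
Hence $\Re Z\ge0$ in the disc. At $\zeta_0=e^{-\gamma/2-i\gamma}$,
\[
 \Re Z\ge1-\frac29-\frac1{81}-\frac1{10}\Bigl(\frac{10}9\Bigr)^2>\frac12 .
\]
The corresponding point $z_0=a\cosh(\gamma/2+i\gamma)$ satisfies $\Im z_0\ge c\gamma^2$ and
$|z_0-a|\le C\gamma^2$. As a function of $z$, $\Re Z$ is non-negative and harmonic in the
upper half-plane. Harnack's inequality gives, for $\Im z>0$,
\[
 |Z|\ge\Re Z\ge\frac12\,\frac{\Im z\,\Im z_0}{|z-\bar z_0|^2}
 \ge\frac{c\,\gamma^2\Im z}{(|z-a|+\gamma^2)^2}.
\]
Since $|S|=|Z|e^h/|Y|$, this is the required bound. The lower half-plane follows by
conjugation.
\end{proof}

\end{document}
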